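\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,a4wide}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{center}
{\Large \textbf{Kolmogorov neural networks of linear size\\ with an analytic inner activation}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\textbf{Abstract.} We prove that a two hidden layer network with $6d+3$ hidden neurons, explicit weights and a fixed real-analytic sigmoidal first activation represents every function on the $d$-dimensional cube exactly. The second activation depends linearly on the represented function and does not exceed it in the supremum norm. The number of neurons is optimal within a factor of two, and the norm estimate is sharp.

\bigskip

\begin{center}
{\large \textbf{1. Introduction}}
\end{center}

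Kolmogorov networks represent all functions of $d$ variables, including the discontinuous and the unbounded ones. The known proofs deduce this from the continuous case. They therefore inherit its quadratic number of neurons and its nonsmooth inner activation. In this paper, we show that neither is needed for the representation of bounded functions with a bounded outer activation, or for the representation of arbitrary functions.

The subject goes back to the work of Kolmogorov \cite{Kol} on Hilbert's 13th problem. He wrote every continuous function on $\I^d$, $\I=[0,1]$, in terms of addition and continuous functions of one variable. Hecht-Nielsen \cite{Hec} read this formula as a neural network. Sternfeld \cite{St78} extended the formula to bounded functions, and Ismailov \cite{Is08,Is23} to all functions. Our starting point is the following theorem of Ismayilova and Ismailov \cite{II}. It is based on Sprecher's version of the formula (see \cite{Spr,BG}).

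\bigskip

\textbf{Theorem 1.1.} \textit{Let $d\geq 2$. There are an increasing H\"older continuous function $\varphi$ and explicit constants $a,\lambda_p,b_q$ such that every $f:\I^d\to\R$ can be written as}
\begin{equation*}
f(x)=\sum_{q=0}^{2d}g\Big(\sum_{p=1}^{d}\lambda_p\varphi(x_p+aq)+b_q\Big). \tag{1.1}
\end{equation*}
\textit{The function $g$ can be taken continuous, discontinuous bounded or unbounded according as $f$ is.}

\bigskip

Throughout, each distinct function $\varphi(w\cdot x+b)$ evaluated by a network counts as one neuron of its first hidden layer. Thus (1.1) has $d(2d+1)$ neurons in the first hidden layer and $2d+1$ in the second. The approximating networks of Maiorov and Pinkus \cite{MP} and of Guliyev and Ismailov \cite{GI} also have quadratic size in this count, because each of their second layer units has its own group of inner units. The recent extension of Theorem 1.1 by Dzhenzher \cite{Dz} keeps Kolmogorov's first layer. Much smaller networks exist if $\varphi$ may be discontinuous, since the digits of $x_1,\dots,x_d$ can then be stored in a single number (see \cite{Sch}). We consider only continuous $\varphi$.

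The irregularity of $\varphi$ was one of the objections of Girosi and Poggio \cite{GP} to Kolmogorov networks. Fridman \cite{Fri} showed that the inner functions can be Lipschitz. Vitushkin and Henkin \cite{VH} showed that they cannot be smooth if the outer functions are to be continuous: for any $C^1$ functions $h_1,\dots,h_k$ on the square, some continuous function is not of the form $\sum g_i\circ h_i$ with continuous $g_i$. Hence a result for smooth $\varphi$ cannot be deduced from the continuous case. We will instead count the values that the inner sums take on finite sets.

\bigskip

\begin{center}
{\large \textbf{2. Main result}}
\end{center}

In this section we strengthen the bounded and the unbounded parts of Theorem 1.1. The first hidden layer is reduced from $d(2d+1)$ to $2(2d+1)$ neurons, each of which now receives a linear combination of the inputs. The inner activation becomes analytic, and $g$ obeys a sharp estimate. We do not claim that $g$ is continuous when $f$ is. By the theorem of Vitushkin and Henkin, applied to a two-dimensional face of $\I^d$, this is impossible for smooth $\varphi$ with any number of neurons.

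Let $\sigma(t)=1/(1+e^{-t})$ be the logistic function. We call $\varphi$ sigmoidal if it tends to $0$ at $-\infty$ and to $1$ at $+\infty$. For $d\geq2$ put
\begin{equation*}
N=4d+2,\qquad w_j=\frac1d\Big(1,\frac jN,\dots,\Big(\frac jN\Big)^{d-1}\Big),\quad j=1,\dots,N.
\end{equation*}

\bigskip

\textbf{Theorem 2.1.} \textit{For every $\varepsilon>0$ there is a strictly increasing, real-analytic, sigmoidal function $\varphi$ with $\sup|\varphi-\sigma|<\varepsilon$ and the following property. For each $d\geq2$, every function $f:\I^d\to\R$ has the representation}
\begin{equation*}
f(x)=\sum_{q=0}^{2d}g\Big(\sum_{j=1}^{N}e^{-qj}\varphi(w_j\cdot x+2j)+Nq\Big), \tag{2.1}
\end{equation*}
\textit{where $g:\R\to\R$ depends linearly on $f$. If $f$ is bounded, then}
\begin{equation*}
\sup|g|\leq\sup|f|. \tag{2.2}
\end{equation*}
\textit{In particular, $g$ is discontinuous bounded when $f$ is, and unbounded when $f$ is.}

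\bigskip

Formula (2.1) describes the following network with $6d+3$ hidden neurons.
\begin{align*}
\text{Input layer: }\ & x=(x_1,\dots,x_d);\\
\text{First hidden layer: }\ & y_j=\varphi(w_j\cdot x+2j),\quad j=1,\dots,4d+2;\\
\text{Second hidden layer: }\ & z_q=g\Big(\sum\nolimits_j e^{-qj}y_j+Nq\Big),\quad q=0,\dots,2d;\\
\text{Output layer: }\ & z_0+\dots+z_{2d}.
\end{align*}
The same $\varphi$ serves all dimensions, and nothing except $g$ depends on $f$.

\bigskip

\textbf{Proof.} We first choose $\varphi$. Call a nonempty affine subspace of $\R^m$ \textit{admissible} if it is defined by linear equations whose coefficients and right-hand sides lie in the countable field $\mathbb{Q}(e)$. There are countably many admissible subspaces. The next lemma is a linear analogue of the Schanuel type inequality for generic functions studied by Zilber, Wilkie and Koiran (see \cite{Koi}). Its proof is a standard general position argument.

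\bigskip

\textbf{Lemma 2.1.} \textit{There is a strictly increasing, real-analytic, sigmoidal $\varphi$ with $\sup|\varphi-\sigma|<\varepsilon$ for which the following holds. If $s_1,\dots,s_m$ are distinct real numbers and $A,B\subset\R^m$ are admissible subspaces such that}
\begin{equation*}
(s_1,\dots,s_m)\in A,\qquad(\varphi(s_1),\dots,\varphi(s_m))\in B,
\end{equation*}
\textit{then $\operatorname{codim}B\leq\dim A$.}

\bigskip

To prove this, assume without loss of generality that $\varepsilon\leq1/4$. Let $\xi_0,\xi_1,\dots$ be independent and uniformly distributed in $[-1,1]$. Put
\begin{equation*}
\varphi_\xi=P_\xi\circ\sigma,\qquad P_\xi(v)=v+\varepsilon v(1-v)\sum_{n=0}^\infty\xi_n\frac{v^n}{n!}.
\end{equation*}
The function $P_\xi$ is entire and fixes $0$ and $1$. On $[0,1]$ we have $|P_\xi(v)-v|\leq\varepsilon e/4$ and $|P_\xi'(v)-1|\leq5\varepsilon e/4<1$. So only the last property of the lemma needs checking.

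Fix $m$ and admissible $A,B$ with $\dim A+\dim B<m$. Let $A'$ be the relatively open set of points of $A$ with distinct coordinates. Call $\xi$ bad if $(\varphi_\xi(s_i))_i\in B$ for some $s\in A'$. The bad sequences form a projection of a countable union of compact sets, and hence a Borel set.

Fix all $\xi_n$ with $n\geq m$. For $(s,y)\in A'\times B$, the equations $\varphi_\xi(s_i)=y_i$ form a linear system in $\xi_0,\dots,\xi_{m-1}$. Up to nonzero row and column factors, its matrix is the Vandermonde matrix of the distinct numbers $\sigma(s_i)$. The solution is therefore unique and depends smoothly on $(s,y)$. Since $A'\times B$ has dimension less than $m$, these solutions form a null set in $\R^m$. By Fubini's theorem, $\xi$ is bad with probability zero. There are countably many triples $(m,A,B)$, so almost every $\varphi_\xi$ satisfies the lemma.

\bigskip

From now on $\varphi$ is the function of Lemma 2.1. Put
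\begin{equation*}
t_j(x)=w_j\cdot x+2j,\qquad\Psi_q(x)=\sum_{j=1}^Ne^{-qj}\varphi(t_j(x))+Nq.
\end{equation*}
The sets $t_j(\I^d)\subset[2j,2j+1]$ are pairwise disjoint, and so are the sets $\Psi_q(\I^d)\subset(Nq,Nq+N)$. Any $d$ of the vectors $w_j$ are linearly independent. Hence the set
\begin{equation*}
J(x,x')=\{j:\ t_j(x)=t_j(x')\}
\end{equation*}
has at most $d-1$ elements when $x\neq x'$. The main part of the proof is the following estimate.

\bigskip

\textbf{Lemma 2.2.} \textit{For every finite set $S\subset\I^d$,}
\begin{equation*}
\Gamma(S):=\sum_{q=0}^{2d}|\Psi_q(S)|\geq(d+1)|S|. \tag{2.3}
\end{equation*}

\bigskip

Let us explain the difficulty. The points of $S$ have $d|S|$ coordinates, and (2.3) says that at most $d|S|$ of the $(2d+1)|S|$ values $\Psi_q(x)$ are lost through coincidences. If all the numbers $t_j(x)$ are distinct, this is an ordinary dimension count. But if $S$ resembles a lattice, there may be far fewer such numbers than points, and the equations expressing the coincidences may be highly dependent. We must compare the rank of these equations with the freedom that remains in moving the points. We do so in four steps. The idea of bounding a rank by rescaling a matrix, used in Steps 1 and 3, comes from Forster \cite{For} and from Barak, Dvir, Wigderson and Yehudayoff \cite{BDWY}.

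Suppose that (2.3) fails, and take a counterexample $S$ with the least number of points. Put $\rho=\Gamma(S)/|S|<d+1$. For $x\in S$ define the fibres
\begin{equation*}
F_q(x)=\{x'\in S:\Psi_q(x')=\Psi_q(x)\},\qquad C_j(x)=\{x'\in S:t_j(x')=t_j(x)\}.
\end{equation*}

\medskip

\textit{Step 1. Balancing weights.} We find weights $\pi_x>0$, $x\in S$, such that, with $\pi(F)=\sum_{x\in F}\pi_x$,
\begin{equation*}
\sum_{q=0}^{2d}\frac{\pi_x}{\pi(F_q(x))}=\rho\quad\text{for all }x\in S. \tag{2.4}
\end{equation*}
For $v\in\R^S$ let
\begin{equation*}
U(v)=\sum_{q=0}^{2d}\sum_F\ln\sum_{x\in F}e^{v_x}-\rho\sum_{x\in S}v_x,
\end{equation*}
where $F$ runs over the distinct fibres of $\Psi_q$ in $S$. There are $\rho|S|$ logarithms, so $U$ does not change when one constant is added to all $v_x$.

Let $\min v_x=0$. For $h\geq0$ the set $S^h=\{x:v_x>h\}$ is a proper subset of $S$, so it satisfies (2.3). Each logarithm is at least $\max_{x\in F}v_x$, and $\Gamma(S^h)$ counts the pairs $(q,F)$ for which this maximum exceeds $h$. Hence
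\begin{equation*}
U(v)\geq\int_0^\infty\big(\Gamma(S^h)-\rho|S^h|\big)\,dh\geq(d+1-\rho)\sum_xv_x.
\end{equation*}
Thus $U$ attains its minimum on $\{v:\min v_x=0\}$, and this is a global minimum on $\R^S$. The vanishing of the gradient there is (2.4) with $\pi_x=e^{v_x}$.

\medskip

\textit{Step 2. The subspace $A$.} Let $\mathcal{T}$ be the set of all numbers $t_j(x)$ with $x\in S$ and $1\leq j\leq N$. Each $a\in\mathcal{T}$ determines its index $j$, and also the fibre $S_a=\{x\in S:t_j(x)=a\}$. Consider the linear space
\begin{equation*}
D=\{(p_x)_{x\in S}\in(\R^d)^S:\ w_j\cdot p_x=w_j\cdot p_{x'}\text{ whenever }j\in J(x,x')\}.
\end{equation*}
The rule $s_{t_j(x)}=w_j\cdot p_x+2j$ defines an affine map from $D$ to $\R^{\mathcal{T}}$. Let $A$ be its image. It is admissible, since the $w_j$ are rational. Taking $p_x=x$ shows that $A$ contains the vector $(a)_{a\in\mathcal{T}}$.

Given an ordering of $S$, let $O_x$ be the union of the sets $J(x,x')$ over all $x'$ preceding $x$. Once the earlier vectors $p_{x'}$ are known, so are the numbers $w_j\cdot p_x$, $j\in O_x$. This leaves at most $(d-|O_x|)_+$ degrees of freedom for $p_x$, where $t_+=\max(t,0)$. Thus $\dim D\leq\sum_x(d-|O_x|)_+$ for every ordering.

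Now draw points of $S$ independently, with probabilities proportional to $\pi$, and order $S$ by first appearance. Taking expectations, we get
\begin{equation*}
\dim A\leq\sum_{x\in S}\E(d-|O_x|)_+. \tag{2.5}
\end{equation*}

\medskip

\textit{Step 3. The subspace $B$.} Consider the following system in the unknowns $y_a$, $a\in\mathcal{T}$, with a parameter $\tau$:
\begin{equation*}
\sum_{j=1}^N\tau^{qj}\big(y_{t_j(x)}-y_{t_j(x')}\big)=0,\qquad0\leq q\leq2d,\ \ x\in S,\ \ x'\in F_q(x). \tag{2.6}
\end{equation*}
Let $B\subset\R^{\mathcal{T}}$ be its solution space for $\tau=1/e$. Then $B$ is admissible and contains $(\varphi(a))_{a\in\mathcal{T}}$. We claim that
\begin{equation*}
\operatorname{codim}B\geq\sum_{x\in S}G(x),\qquad
G(x):=\frac1N\sum_{j=1}^N\sum_{q=0}^{2d}\frac{\pi_x}{\pi(C_j(x))}\cdot\frac{\pi(F_q(x)\setminus C_j(x))}{\pi(F_q(x))}. \tag{2.7}
\end{equation*}

The minors of (2.6) are integer polynomials in $\tau$, and $1/e$ is transcendental. So $\operatorname{codim}B$ is at least the complex rank of (2.6) for $\tau=\zeta$, a primitive $N$-th root of unity. Give $\mathbb{C}^{\mathcal{T}}$ and $\mathbb{C}^S$ the Hilbert norms
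\begin{equation*}
\|y\|^2=\sum_a\pi(S_a)|y_a|^2=\sum_x\pi_x\sum_j|y_{t_j(x)}|^2,\qquad\|Y\|^2=\sum_x\pi_x|Y(x)|^2.
\end{equation*}
Let $Q_q$ be the operator on $\mathbb{C}^S$ that subtracts from a function its $\pi$-average over each fibre of $\Psi_q$. It is an orthogonal projection. Define
\begin{equation*}
Ry=(Q_qY_q)_{q=0}^{2d},\qquad Y_q(x)=N^{-1/2}\sum_{j=1}^N\zeta^{qj}y_{t_j(x)},
\end{equation*}
with values in the orthogonal sum of $2d+1$ copies of $\mathbb{C}^S$. The kernel of $R$ is the solution space of (2.6) for $\tau=\zeta$.

The vectors $N^{-1/2}(\zeta^{qj})_{j=1}^N$, $0\leq q\leq2d$, are orthonormal. Bessel's inequality, applied at each $x$, gives $\|R\|\leq1$. Hence the rank of $R$ is at least the sum of its squared singular values. This sum equals $\sum_a\|Ry^a\|^2$, where the vectors $y^a=\pi(S_a)^{-1/2}\one_{\{a\}}$ form an orthonormal basis. For $y=y^a$, the function $Y_q$ is $(N\pi(S_a))^{-1/2}\one_{S_a}$ times a number of modulus one. Finally,
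\begin{equation*}
\|Q_q\one_{S_a}\|^2=\langle Q_q\one_{S_a},\one_{S_a}\rangle=\sum_{x\in S_a}\pi_x\frac{\pi(F_q(x)\setminus S_a)}{\pi(F_q(x))}.
\end{equation*}
Dividing by $N\pi(S_a)$ and summing over $a$ and $q$ proves (2.7).

\medskip

\textit{Step 4. Comparison of the two bounds.} We show that
\begin{equation*}
G(x)>\E(d-|O_x|)_+\quad\text{for every }x\in S. \tag{2.8}
\end{equation*}
Fix $x$ and write $O$, $F_q$, $C_j$, $J(x')$ for $O_x$, $F_q(x)$, $C_j(x)$, $J(x,x')$. A common rescaling of the weights changes nothing, so assume that $\pi_x=1$. Put
\begin{equation*}
\mu_j=\pi(C_j)-1=\sum_{x'\neq x:\ j\in J(x')}\pi_{x'},\qquad u_j=\frac1{\pi(C_j)}=\frac1{1+\mu_j}.
\end{equation*}

The draws before the first appearance of $x$ form a word in the letters $S\setminus\{x\}$. The word $x^1\dots x^l$ has probability $\pi(S)^{-l-1}\pi_{x^1}\cdots\pi_{x^l}$. Let $h$ be any function on the subsets of $\{1,\dots,N\}$. Grouping the nonempty words by their last letter gives
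\begin{equation*}
\pi(S)\,\E h(O)=h(\emptyset)+\sum_{x'\neq x}\pi_{x'}\E h(O\cup J(x')).
\end{equation*}
Equivalently,
\begin{equation*}
\E h(O)-h(\emptyset)=\sum_{x'\neq x}\pi_{x'}\E\big[h(O\cup J(x'))-h(O)\big]. \tag{2.9}
\end{equation*}

Define
\begin{equation*}
H(O)=\Big(1-\frac{|O|}d\Big)_+,\qquad z=\E H(O),\qquad r_j=\frac1z\,\E\big[H(O)\one_{j\notin O}\big].
\end{equation*}
Here $0<z\leq1$, since $O$ is empty with positive probability. The right-hand side of (2.8) is $dz$. We claim that
\begin{equation*}
\sum_{j=1}^N\mu_jr_j\leq\frac{d(1-z)}z,\qquad u_j\leq r_j\leq1,\qquad\sum_{j=1}^N(1-r_j)\leq d-1. \tag{2.10}
\end{equation*}
For $|J|\leq d$ we have
\begin{equation*}
H(O)-H(O\cup J)=\min\Big(H(O),\frac{|J\setminus O|}d\Big)\geq H(O)\frac{|J\setminus O|}d.
\end{equation*}
Also $\sum_{x'\neq x}\pi_{x'}|J(x')\setminus O|=\sum_{j\notin O}\mu_j$. So (2.9) with $h=H$ yields $1-z\geq(z/d)\sum_j\mu_jr_j$, which is the first claim.

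Next take $h(O)=H(O)\one_{j\in O}$. Since $H$ is nonincreasing,
\begin{equation*}
h(O\cup J)-h(O)\leq H(O)\one_{j\notin O}\one_{j\in J}.
\end{equation*}
Now (2.9) gives $1-r_j\leq\mu_jr_j$, that is, $r_j\geq u_j$. The inequality $r_j\leq1$ is clear. The last claim holds because $\sum_j(1-r_j)=z^{-1}\E[H(O)|O|]$ and $H(O)=0$ for $|O|\geq d$.

We also need the inequality
\begin{equation*}
u_j\geq\alpha^2+2\alpha(1-\alpha)r_j-\alpha^2\mu_jr_j,\qquad0\leq\alpha\leq1. \tag{2.11}
\end{equation*}
Its right-hand side is affine in $r_j\in[u_j,1]$. At the two endpoints it equals $(2\alpha-\alpha^2)u_j$ and $2\alpha-\alpha^2/u_j$. Both numbers are at most $u_j$, and (2.11) follows.

Suppose first that $z\geq1/2$. By (2.11) with $\alpha=1$ and by (2.10), we have $\sum_ju_j\geq N-2d(1-z)$. Use $\pi(F_q\setminus C_j)\geq\pi(F_q)-\pi(C_j)$ in the definition of $G$. Since $N=2(2d+1)$, we obtain from (2.4) that
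\begin{equation*}
G(x)\geq\frac1N\sum_{j,q}\Big(u_j-\frac1{\pi(F_q)}\Big)=\frac12\sum_ju_j-\rho\geq d+1-\rho+dz>dz.
\end{equation*}

Suppose now that $z<1/2$, and take $\alpha=2z$. Then $\alpha^2(1-z)/z=\alpha(2-\alpha)$. For $x'\neq x$, at least $3d+3$ indices lie outside $J(x')$. By (2.10), the sum of $r_j$ over these indices is at least $2d+4$. Summing (2.11) over them gives
\begin{align*}
\sum_{j\notin J(x')}u_j&\geq(3d+3)\alpha^2+2(2d+4)\alpha(1-\alpha)-d\alpha(2-\alpha)\\
&=2d\alpha+8\alpha-5\alpha^2\geq(2d+1)\alpha=Nz.
\end{align*}
Note that $x'\notin C_j$ if and only if $j\notin J(x')$. Therefore, by (2.4),
\begin{equation*}
G(x)=\frac1N\sum_{q=0}^{2d}\ \sum_{x'\in F_q\setminus\{x\}}\frac{\pi_{x'}}{\pi(F_q)}\sum_{j\notin J(x')}u_j\geq(2d+1-\rho)z>dz.
\end{equation*}

Thus (2.8) holds in both cases. Together with (2.5) and (2.7), it gives $\operatorname{codim}B>\dim A$. This contradicts Lemma 2.1, applied to the distinct numbers $a\in\mathcal{T}$, and proves Lemma 2.2.

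\bigskip

We can now construct $g$ for bounded $f$. Put
\begin{equation*}
V(x)=\{\Psi_0(x),\dots,\Psi_{2d}(x)\},\qquad Tg(x)=\sum_{t\in V(x)}g(t).
\end{equation*}
The ranges of the $\Psi_q$ are disjoint. So $V(x)$ has $2d+1$ elements, (2.1) reads $Tg=f$, and Lemma 2.2 says that
\begin{equation*}
\Big|\bigcup_{x\in S}V(x)\Big|\geq(d+1)|S|\quad\text{for all finite }S\subset\I^d. \tag{2.12}
\end{equation*}

By the theorem of M. Hall \cite{Hall}, an arbitrary indexed family of finite sets has a system of distinct representatives if, for every $n$, the union of any $n$ of its members has at least $n$ elements. In view of (2.12), this applies to the family consisting of $d+1$ copies of each $V(x)$. We obtain pairwise disjoint sets $W(x)\subset V(x)$, $x\in\I^d$, each with $d+1$ elements.

These sets allow us to play $d+1$ terms against the other $d$, as in Kolmogorov's original iteration \cite{Kol}. For bounded $f$ define
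\begin{equation*}
Kf(t)=\begin{cases}f(x)/(d+1),&t\in W(x),\\0,&t\notin\bigcup_xW(x),\end{cases}
\qquad Mf(x)=\sum_{t\in V(x)\setminus W(x)}Kf(t).
\end{equation*}
Then $TKf=f+Mf$. In the supremum norms, $\|K\|\leq1/(d+1)$ and $\|M\|\leq d/(d+1)$. Hence the linear operator
\begin{equation*}
L_0f=K\sum_{n=0}^\infty(-M)^nf \tag{2.13}
\end{equation*}
satisfies $TL_0f=f$ and
\begin{equation*}
\|L_0\|\leq\frac1{d+1}\Big(1-\frac d{d+1}\Big)^{-1}=1.
\end{equation*}
This proves (2.1) and (2.2) for bounded functions.

\bigskip

It remains to treat arbitrary $f$. The functions $\one_{V(x)}$, $x\in\I^d$, are linearly independent. Indeed, suppose that a linear combination of them over a nonempty finite set $S$ vanishes and has no zero coefficient. Then every point of $\bigcup_{x\in S}V(x)$ lies in at least two of these sets. So the union has at most $(2d+1)|S|/2$ points, contrary to (2.12).

We now use the extension argument of \cite{Is08,II}. Complete the functions $\one_{V(x)}$, once and for all, to a basis of the space of finitely supported functions on $\R$. Let $\ell_f$ be the linear functional that equals $f(x)$ at $\one_{V(x)}$ and vanishes at the added basis vectors. Put $L_1f(t)=\ell_f(\one_{\{t\}})$. Then $L_1$ is linear and $TL_1f=f$ for every $f$.

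Finally, fix a linear projection $\Pi$ from the space of all functions on $\I^d$ onto the subspace of bounded functions, and set
\begin{equation*}
g=L_0\Pi f+L_1(f-\Pi f).
\end{equation*}
This $g$ depends linearly on $f$, satisfies (2.1), and equals $L_0f$ for bounded $f$. If $g$ is continuous or bounded, then so is $f=Tg$. This gives the last assertion and completes the proof of Theorem 2.1.

\bigskip

With six more neurons, the second activation can also be fixed in advance for a large class of functions.

\bigskip

\textbf{Corollary 2.1.} \textit{For each $d\geq2$ there is a two hidden layer network with $6d+9$ hidden neurons, fixed weights and fixed activations $\varphi$ and $g:\R\to[-1,1]$ that represents every Borel function $f:\I^d\to[-1,1]$ exactly. Only the biases of the first hidden layer depend on $f$, and they are affine functions of one real parameter.}

\bigskip

\textbf{Proof.} There are continuum many such functions, so they can be listed as $f_\theta$, $\theta\in\I$. Apply Theorem 2.1 in dimension $d+1$ to the function $(x,\theta)\mapsto f_\theta(x)$. For fixed $\theta$, absorb the terms containing $\theta$ into the biases.

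\bigskip

The next theorem shows how little room is left in Theorem 2.1, even if the first hidden layer may compute arbitrary continuous functions. It is a short consequence of known results, chiefly those of Sternfeld.

\bigskip

\textbf{Theorem 2.2.} \textit{Let $d\geq2$, let $y_1,\dots,y_n\in C(\I^d)$, and let $h_1,\dots,h_k$ be affine functions of $y_1,\dots,y_n$. Assume that every bounded $f:\I^d\to\R$ equals $\sum_qg_q\circ h_q$ with bounded $g_q$. Then $n\geq d+1$ and $k\geq2d+1$, so that $n+k\geq3d+2$. If $k=2d+1$, there is no $c<1$ such that the $g_q$ can always be chosen with $\max_q\sup|g_q|\leq c\sup|f|$.}

\bigskip

\textbf{Proof.} Suppose that $n\leq d$. After adding zero functions, we may assume that $n=d$. The map $y=(y_1,\dots,y_d)$ must be injective. By invariance of domain, its image contains a ball with some centre $y^0$.

We use the configuration of Lin and Pinkus \cite{LP}. Choose vectors $v_q\in\R^d$ of lengths $\eta3^{-q}$, with $v_q$ orthogonal to the coefficient vector of $h_q$. For small $\eta>0$, the points $y^0+\sum_{q\in Q}v_q$, $Q\subset\{1,\dots,k\}$, are distinct and lie in the ball. Let $x_Q$ be their preimages. The functional $f\mapsto\sum_Q(-1)^{|Q|}f(x_Q)$ vanishes on each $g_q\circ h_q$, but not on $\one_{\{x_\emptyset\}}$. Hence $n\geq d+1$.

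A finite family of functions is called uniformly separating if there is $\lambda>0$ with the following property. For any two disjoint finite sequences $a_1,\dots,a_m$ and $b_1,\dots,b_m$, the family has a member $h$ such that at least $\lambda m$ terms of each of the sequences $(h(a_i))$ and $(h(b_i))$ remain after equal terms of the two are cancelled in pairs. Sternfeld proved that this property is equivalent to the representability of all bounded functions with bounded outer functions \cite{St78}. He also proved that a uniformly separating family of continuous real functions on a compact metric space of dimension $d\geq2$ has at least $2d+1$ members \cite{St85}. Thus $k\geq2d+1$.

Let $k=2d+1$. By the same theorem, $h_1,\dots,h_{2d}$ are not uniformly separating. So for any $\lambda>0$ there are disjoint sequences $(a_i)$ and $(b_i)$, of some length $m$, for which each of these $2d$ functions leaves fewer than $\lambda m$ terms. Let $f$ be $1$ at the $a_i$, $-1$ at the $b_i$ and $0$ elsewhere. If $f=\sum_qg_q\circ h_q$ with all $|g_q|\leq c$, then
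\begin{equation*}
2m=\sum_{i=1}^m\big(f(a_i)-f(b_i)\big)\leq c\,(2m+4d\lambda m).
\end{equation*}
Since $\lambda$ is arbitrary, a constant $c$ valid for all $f$ is at least $1$.

\bigskip

\begin{center}
{\large \textbf{3. Conclusions and remarks}}
\end{center}

Theorems 2.1 and 2.2 determine, up to a factor of two, the least size of a two hidden layer network with a continuous first activation that represents all bounded functions by means of a bounded second activation. It lies between $3d+2$ and $6d+3$, whereas the network (1.1) has $(d+1)(2d+1)$ hidden neurons. The width $2d+1$ of the second layer is optimal. For this width, so is the constant $1$ in (2.2).

The proof also shows that suitable first activations are plentiful: a small random analytic perturbation of the logistic function works with probability one. Thus the obstruction of Vitushkin and Henkin disappears when the outer functions are required to be bounded instead of continuous. Sternfeld \cite{St86} constructed families of maps that represent all bounded functions with bounded outer functions, but not all continuous functions with continuous ones. The functions $\Psi_0,\dots,\Psi_{2d}$ form a real-analytic family of this kind on the cube.

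Like the discontinuous parts of Theorem 1.1, our result is an existence theorem, and no measurability of $g$ is asserted. For bounded functions, the nonconstructive step in finding $g$ is the selection of the sets $W(x)$. It uses the axiom of choice and does not depend on $f$. After that, $g$ is given by (2.13), and the first $n$ terms of this series reproduce $f$ with error at most $(d/(d+1))^n\sup|f|$.

The number of connections in (2.1) is still quadratic in $d$. We have not determined the least width of the first hidden layer when the second has $2d+1$ neurons; it lies between $d+1$ and $4d+2$. We also do not know whether the logistic function itself, with suitable weights, can serve as $\varphi$.

\end{document}
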